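# On Layer-Wise Learning of Kernel Networks When the Hidden Target Is Out of Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Duan, Yu, Chen and Principe states that a hidden layer is optimal for the regularized hinge loss if its kernel matrix equals an explicit target built from the labels. It gives no guarantee when no hypothesis attains the target, which is always the case for the Gaussian kernel. We remove this assumption. For an arbitrary class of hidden layers, minimizing a simple pairwise loss and then training the output layer gives an excess objective at most $\rho$ times that of the global end-to-end optimum. Here $\rho$ is explicit and the excess is measured from the value of the ideal target, so the original theorem is the case of zero excess. We prove that $\rho$ is exactly the best factor that a sum of pairwise losses can guarantee, and that objectives based on tuples of any fixed size cannot improve its order. We also obtain guarantees for nonconvex losses, for similarity objectives and for any number of classes. Finally, for $l$-layer networks with norm-bounded Gaussian layers, we determine the best factor up to a constant. It grows exponentially in $l$, with an explicit base.

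## 1 Introduction

A hidden layer can be trained without backpropagation once one knows what it should compute. Duan et al. (2018) gave such a description for networks whose output layer is a kernel machine. Suppose that the kernel $k$ has constant diagonal $c$ and infimum $a$. Their main result (Theorem 4.2 there) states that a hidden layer $\mathbf F$ satisfying

$$k(\mathbf F(\mathbf x_n),\mathbf F(\mathbf x_m))=\begin{cases}c,&y_n=y_m,\\ a,&y_n\ne y_m\end{cases}\tag{1}$$

on all training pairs is optimal for the regularized binary hinge loss. It assumes that the regularization is not too strong and that the optimal network has zero loss on some example of each class. The hidden layer is then trained to fit (1) with a supervised representation similarity (SRS) loss, the mean $p$-th power of the deviation from the target.

This certifies the training only if the SRS loss is driven to zero. A layer of limited capacity cannot achieve that, and with a Gaussian kernel no layer can, since $a$ is not attained. The survey of Duan and Príncipe (2021) points out that modules lacking the capacity to minimize their proxy objective are not covered by the theory.

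We compare layer-wise training with the global end-to-end optimum over the same hypothesis class, and we assume nothing about that class. With classes weighted equally and $p=1$, the SRS loss controls the objective of the network from both sides. This yields an approximation factor that is independent of the sample size, the dimension and the architecture of the hidden layer. We then show that the factor is the best possible. The choice of $p$ matters: for $p>1$ there is no such factor.

Next, we treat general binary objectives and multi-class problems. We finish with deep networks. Upper layers can repair some defects of the input layer exponentially fast and cannot repair others at all, and objectives based on tuples of fixed size cannot always tell the two kinds apart. We give a layer-wise algorithm whose factor matches the resulting lower bound up to a constant at every depth.

## 2 Setting and Notations

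Let $\{(\mathbf x_n,y_n)\}_{n=1}^N$ be a sample with $K$ nonempty classes. Except in Section 4.2, $K=2$ and $y_n\in\{+1,-1\}$. The class proportions are $\kappa_+$ and $\kappa_-$, the smaller being $\kappa_{\min}$ and the larger $\kappa_{\max}$.

The kernel $k$ is positive definite with feature map $\phi$, and $k(\mathbf z,\mathbf z)=c>a=\inf k$. Any two features are therefore within distance
$$D=\sqrt{2(c-a)}.$$
The hidden layer $\mathbf F$ ranges over an arbitrary nonempty class $\mathbb F_1$. Write $\phi_n=\phi(\mathbf F(\mathbf x_n))$, and let $\mu_i$ be the mean of $\phi_n$ over class $i$.

The hidden objective is the SRS loss with $p=1$ and equally weighted classes:
$$R_1(\mathbf F)=\frac1K\sum_i\big(c-\langle\mu_i,\mu_i\rangle\big)+\frac1{K(K-1)}\sum_{i\ne j}\big(\langle\mu_i,\mu_j\rangle-a\big).$$
Each inner product is an average of kernel values, so $R_1$ does not involve the trainable parameters of the output layer. It vanishes exactly when (1) holds. Expanding squares gives
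$$R_1(\mathbf F)=(c-a)\big(1-s(\mathbf F)^2\big),\qquad s(\mathbf F)^2=\frac{1}{K(K-1)D^2}\sum_{i\ne j}\|\mu_i-\mu_j\|^2 .$$
We call $s(\mathbf F)\in[0,1]$ the *separation*. Minimizing $R_1$ is the same as maximizing $s$. For two classes, $s=\|\mu_+-\mu_-\|/D$ is a normalized maximum mean discrepancy (Gretton et al., 2012).

For a given network objective, $V(\mathbf F)$ denotes its infimum over the output layer, and $V^\star=\inf_{\mathbf F\in\mathbb F_1}V(\mathbf F)$ is the end-to-end optimum. Each objective below has an *ideal value* $V_0$, which is the value of a layer satisfying (1) and a lower bound for all layers. We define the *excess* by
$$E(\mathbf F)=V(\mathbf F)-V_0,\qquad E^\star=V^\star-V_0 .$$
We write $(x)_+=\max(x,0)$ and read $V_0/0$ as $+\infty$. All proofs are in Appendix A.

## 3 A Layer-Wise Guarantee for Arbitrary Hidden Layers

In this section the objective is that of Duan et al. (2018):
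$$V(\mathbf F)=\inf_{\mathbf w,b}\ \frac1N\sum_{n=1}^N\big(1-y_n(\langle\mathbf w,\phi_n\rangle+b)\big)_++\tau\|\mathbf w\| .$$
We keep their assumption $0<\tau<D\kappa_{\min}$ and set
$$V_0=\frac{2\tau}{D}<2\kappa_{\min},\qquad \rho=\frac{2\kappa_{\max}}{V_0}=\frac{\kappa_{\max}\sqrt{2(c-a)}}{\tau}.$$

### 3.1 The Guarantee

The separation confines the value of a hidden layer to an interval.

**Lemma 3.1.** *Every $\mathbf F$ with separation $s$ satisfies*
$$\min\{2\kappa_{\min},\,V_0/s\}\ \le\ V(\mathbf F)\ \le\ \min\{2\kappa_{\min},\,V_0+2\kappa_{\max}(1-s)\}.$$

The interval shrinks linearly to the point $V_0$ as $s\to1$, which gives a multiplicative guarantee.

**Theorem 3.2.** *Let $\mathbb F_1$ be arbitrary, and let $\mathbf F^\circ$ minimize $R_1$ over $\mathbb F_1$. Then*
$$E(\mathbf F^\circ)\ \le\ \frac{2\kappa_{\max}}{V^\star}\,E^\star\ \le\ \rho\,E^\star. \tag{2}$$
*For balanced classes, this gives*
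$$V(\mathbf F^\circ)\ \le\ 1+V_0-\frac{V_0}{V^\star}\ \le\ V^\star+\big(1-\sqrt{V_0}\big)^2. \tag{3}$$
*If $\mathbf F^\circ$ only satisfies $s(\mathbf F^\circ)\ge\sup_{\mathbb F_1}s-\varepsilon$, the bounds hold with $2\kappa_{\max}\varepsilon$ added. Moreover, $E(\mathbf F)=0$ if and only if $\mathbf F$ satisfies (1).*

When some hypothesis satisfies (1), we recover the theorem of Duan et al. (2018), together with its converse and without the zero-loss assumption. Otherwise, (2) says that layer-wise training comes close to the ideal value whenever any network in the class does.

### 3.2 Can another hidden objective do better?

An *additive pairwise objective* has the form
$$J(\mathbf F)=\sum_{n\ne m}\psi_{y_n,y_m}\big(\langle\phi_n,\phi_m\rangle\big).$$
The real functions $\psi_{y,y'}$ are arbitrary and may depend on $\tau$ and on the class sizes.

More generally, the *$r$-profile* of $\mathbf F$ is the multiset that records the labels and the $r\times r$ kernel matrix of every ordered $r$-tuple of distinct examples. An objective has *order $r$* if it is a function of the $r$-profile. All SRS losses and kernel alignment have order 2. Triplet losses on feature distances have order 3. The expectation of any function of the labels and the kernel matrix of a random mini-batch of size $r$ has order $r$.

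For the lower bounds we use the triangular kernel $k(z,z')=(1-|z-z'|)_+$ on $\mathbb R$, for which $c=1$, $a=0$ and $D=\sqrt2$.

**Theorem 3.3.** *Let $k$ be the triangular kernel.*

*(a) Let the class proportions be rational and let $0<\rho'<\rho$. There is a sample with these proportions such that, for every additive pairwise objective $J$, some layers $\mathbf F,\mathbf G$ satisfy*
$$J(\mathbf F)\le J(\mathbf G)\quad\text{and}\quad E(\mathbf F)>\rho' E(\mathbf G).$$

*(b) Let $M$ be an integer with $2\le M\le V_0^{-2}$, and let $\varepsilon>0$. There are a balanced sample and layers $\mathbf F,\mathbf G$ with the same 2-profile such that*
$$V(\mathbf G)=V_0\sqrt M\quad\text{and}\quad V(\mathbf F)\ge1+V_0-\frac{V_0}{V(\mathbf G)}-\varepsilon .$$

*(c) For each $r\ge2$ there are constants $M_r,\theta_r>0$ with the following property. For every $\tau$, there are a balanced sample and layers $\mathbf F,\mathbf G$ with the same $r$-profile such that*
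$$V(\mathbf G)\le V_0\sqrt{M_r}\quad\text{and}\quad V(\mathbf F)\ge\theta_r .$$

In each part, $\mathbf F$ minimizes the hidden objective over the class $\{\mathbf F,\mathbf G\}$. By (a), $\rho$ is the exact optimal factor for additive pairwise objectives, for every $\tau$ and every class ratio. The proof also shows that SRS losses with $p>1$ have no finite factor uniformly over samples.

Part (b) applies to all objectives of order 2, additive or not. None of them improves the first bound in (3) at $V^\star=V_0\sqrt M$, or the second when $V_0=1/M$. Taking $M=2$ shows that none has a factor below $\rho/\sqrt2$ when $V_0\le1/\sqrt2$. By (c), objectives of any fixed order have a factor of order at least $\rho$ as $\tau\to0$. Remark A.4 transfers these bounds to the Gaussian kernel.

## 4 Some Further Realizations

### 4.1 General Binary Objectives

Let the output layer consist of $d$ kernel machines, with outputs $\mathbf o_n=(\langle\mathbf w_j,\phi_n\rangle+b_j)_{j\le d}$. Consider the objective
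$$\mathbb E_{\ne}\,L(\mathbf o_+,\mathbf o_-)+\mathbb E_{=}\,L'(\mathbf o,\mathbf o')+\tau\sum_{j=1}^d\|\mathbf w_j\|^q,\qquad q\ge1. \tag{4}$$
Here $\mathbb E_{\neq}$ averages over pairs of a positive and a negative example, and $\mathbb E_=$ averages over pairs from the same class. We assume that $L,L'\ge0$ and $L'(\mathbf z,\mathbf z)=0$.

The choice $L(\mathbf z,\mathbf z')=\kappa_+\ell_+(\mathbf z)+\kappa_-\ell_-(\mathbf z')$, $L'=0$ gives every nonnegative per-example loss, with no convexity or monotonicity required. The SRS output loss in Theorem 4.3 of Duan et al. (2018), combined with this penalty, also has the form (4). Define
$$\Gamma(\lambda)=\inf_{\mathbf z,\mathbf z'\in\mathbb R^d}\Big\{L(\mathbf z,\mathbf z')+\lambda\tau D^{-q}\|\mathbf z-\mathbf z'\|_q^q\Big\},\qquad V_0=\Gamma(1).$$

**Theorem 4.1.** *Every $\mathbf F$ with separation $s$ satisfies*
$$E(\mathbf F)\ge\tfrac12\big(\Gamma(2)-\Gamma(1)\big)(1-s^2),$$
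*and $E(\mathbf F)=0$ if (1) holds. Suppose that $L,L'$ are locally Lipschitz and that the infimum $\Gamma(1)$ is attained. Then $E(\mathbf F)\le3\Lambda(1-s)$, where $\Lambda$ depends only on $L$, $L'$ and a minimizer. If also $\Gamma(2)>\Gamma(1)$, every minimizer $\mathbf F^\circ$ of $R_1$ over any class satisfies*
$$E(\mathbf F^\circ)\le\frac{6\Lambda}{\Gamma(2)-\Gamma(1)}\,E^\star .$$

The condition $\Gamma(2)>\Gamma(1)$ holds whenever $\Gamma(2)$ has a minimizer with $\mathbf z\ne\mathbf z'$, that is, whenever doubling $\tau$ leaves the ideal classifier nonconstant.

### 4.2 Multi-Class Classification

Let $K\ge2$, and let the scores be $f_j=\langle\mathbf w_j,\phi\rangle+b_j$ for $j\le K$. Put $\|\mathbf W\|^2=\sum_j\|\mathbf w_j\|^2$. Losses are averaged within each class and then uniformly over the classes.

**Theorem 4.2.** *Let $\mathbf F^\circ$ minimize $R_1$ over an arbitrary class.*

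*(a) Take the hinge loss $\frac1{K-1}\sum_{j\ne y}(1-f_y+f_j)_+$ of Weston and Watkins (1999), with penalty $\tau\|\mathbf W\|$. If $V_0=\tau\sqrt{2(K-1)}/D<1$, then*
$$E(\mathbf F^\circ)\le(2/V_0-1)\,E^\star .$$
*Theorem 3.3(c) holds for this objective with the same constants, so the order $1/V_0$ is optimal uniformly in $K$.*

*(b) Take the cross-entropy loss with penalty $\tau\|\mathbf W\|^2$, $\tau>0$. Let*
$$\Gamma_K(\lambda)=\min_{\nu\in\mathbb R}\Big\{\log\big(1+(K-1)e^{-\nu}\big)+2\lambda\tau(K-1)\nu^2/D^2\Big\},$$
*let $V_0=\Gamma_K(1)$, and let $\nu_1$ be the minimizer for $\lambda=1$. Then $\Gamma_K(2)>\Gamma_K(1)$ and*
$$E(\mathbf F^\circ)\le\frac{(K-1)\nu_1}{\Gamma_K(2)-\Gamma_K(1)}\,E^\star .$$

## 5 A Layer-Wise Training Algorithm for an $l$-Layer Network

We return to the binary hinge objective and consider networks $f_l\circ\mathbf F_{l-1}\circ\dots\circ\mathbf F_1$ with $l\ge3$. The input layer $\mathbf F_1\in\mathbb F_1$ is arbitrary. Layer 2 consists of kernel machines with kernel $k$. All later layers use the Gaussian kernel $k_G(\mathbf z,\mathbf z')=e^{-\|\mathbf z-\mathbf z'\|^2}$. The hidden widths are arbitrary.

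Unconstrained Gaussian layers can interpolate any data, so we bound the hidden weights. Fix $\xi>0$, put $\Delta^2=2(1-e^{-\xi})$, and require
$$\sum_j\|\mathbf w_2^j\|^2\le\frac{\xi}{D^2},\qquad \sum_j\|\mathbf w_i^j\|^2\le\frac{\xi}{\Delta^2}\quad(3\le i\le l-1).$$
These bounds keep all layers on the same scale: the outputs of each have diameter at most $\sqrt\xi$, and their Gaussian features have diameter at most $\Delta$. The output weight carries the penalty $\tau\|\mathbf w_l\|$. In this section,
$$V_0=\frac{2\tau}\Delta,\qquad\rho=\frac{2\kappa_{\max}}{V_0},\qquad\gamma=\frac{e^\xi-1}{\xi}>1,$$
and we assume $0<V_0<2\kappa_{\min}$. The excess of a network is its objective minus $V_0$, and $E^\star$ is the infimum of the excess over all layers jointly. Let $\mathbf e_1$ denote the first coordinate vector.

**Algorithm 1.**

1. Train $\mathbf F_1$ to minimize $R_1$, and freeze it.
2. Let $\mathbf e$ be the unit vector along $\mu_+-\mu_-$, or any unit vector if the means coincide. Set
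$$\mathbf F_2(\mathbf z)=\frac{\sqrt\xi}{D}\Big(\langle\mathbf e,\phi(\mathbf z)\rangle-\min_n\langle\mathbf e,\phi_n\rangle\Big)\mathbf e_1 .$$
3. For $3\le i\le l-1$, set
$$\mathbf F_i(\mathbf z)=\sqrt\xi\Big(\frac12+\frac{k_G(\mathbf z,\sqrt\xi\,\mathbf e_1)-k_G(\mathbf z,\mathbf 0)}{\Delta^2}\Big)\mathbf e_1 .$$
4. Train the output layer to minimize the objective.

The use of two centers in Step 3 follows the acceleration method of Duan et al. (2018).

**Theorem 5.1.** *(a) For every $\mathbb F_1$ and every $l\ge3$, the network returned by Algorithm 1 has excess at most*
$$C\,\rho\,\gamma^{\,l-2}E^\star ,$$
*where $C$ depends only on $\xi$.*

*(b) Let $k$ be triangular, let $r\ge2$, and suppose that $V_0\le\theta_r/3$. For every $l\ge3$ there are a balanced sample and input layers $\mathbf F,\mathbf G$ with the same $r$-profile such that, for $\mathbb F_1=\{\mathbf F,\mathbf G\}$, every network built on $\mathbf F$ has excess at least*
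$$\theta_r/2\ \ge\ C'\rho\,\gamma^{\,l-2}E^\star ,$$
*where $C'>0$ depends only on $r$ and $\xi$.*

The best factor is thus of order $\rho\gamma^{l-2}$. The lower bound holds however the upper layers are trained, even jointly. Geometrically, $\mathbf G$ splits each class into a few large clusters, which the upper layers can merge and pull apart at rate $\gamma$. The layer $\mathbf F$ scatters a fixed fraction of the examples in mutually orthogonal directions, and a norm-bounded layer cannot recover them.

## 6 Related Works

Duan, Yu and Príncipe (2020) stated an extension of the optimality theorem to monotone binary losses, again for a hidden layer that attains an exact target. The arXiv statement asks only for maximal distance between classes, but the within-class condition in (1) is also needed. Under the triangular kernel, a layer that makes all examples orthogonal has maximal between-class distances, yet by Lemma 3.1 it has the worst possible value on a large balanced sample. Duan, Chang and Príncipe (2023) characterized the optimal hidden layers under a norm bound that makes the hinge loss linear. They assume that some hypothesis collapses each class while maximizing the mean squared distance between classes, and they leave the multi-class theory open. To the best of our knowledge, the optimal factors for arbitrary classes obtained here are new.

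Sriperumbudur et al. (2009) identified the maximum mean discrepancy with the negative of an optimal linear-loss risk and bounded the norm of a separating classifier by its inverse. The lower bound in Lemma 3.1 is a soft-margin form of that observation, and the upper bound uses the classical mean classifier. For the linear loss, choosing a kernel by its mean embedding is exactly optimal (van Rooyen et al., 2015; see Lemire Paquin et al., 2026, for the multi-class loss). For the hinge loss, the dual program is an exact criterion (Lanckriet et al., 2004), but evaluating it amounts to training the output layer.

High alignment or a good similarity function implies that a good classifier exists (Cristianini et al., 2002; Balcan et al., 2008; Cortes et al., 2012). Those bounds do not compare the chosen kernel with the best one in a class. Arora et al. (2019) asked for such a comparison in unsupervised contrastive learning, gave counterexamples, and proved one under additional assumptions. Saunshi et al. (2022) showed that representations with equal contrastive loss can have very different downstream errors.

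Several of our tools are borrowed. Matching moments of integer frequencies is a technique from distribution testing (Raskhodnikova et al., 2009). The Jensen argument for cross-entropy is standard in work on neural collapse (Lu and Steinerberger, 2022). Iterating a scalar map of pairwise distances through depth appears in Poole et al. (2016), and Wu et al. (2026) use kernel contraction to study Forward-Forward training.

## 7 Conclusion

We showed that layer-wise training with a pairwise target retains a guarantee when the target is out of reach. We found the optimal factor exactly for two layers and additive pairwise objectives, and up to a constant for deep networks and objectives of any fixed order. Like the original theorem, these results concern the training objective and do not address the computational cost of minimizing $R_1$. We do not claim that the factors in Theorems 4.1 and 4.2(b) are optimal.

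## Appendix A Proofs

**Lemma A.1.** *Let $K=2$. For a unit vector $\mathbf e$, put*
$$\zeta_n=\big(\langle\mathbf e,\phi_n\rangle-\min_m\langle\mathbf e,\phi_m\rangle\big)/D .$$
*Then $\zeta_n\in[0,1]$, and the following hold.*

*(i) $\mathbb E_{\ne}|\zeta_+-\zeta_-|\le(1+s^2)/2$.*

*(ii) Let $\mathbf e$ point along $\mu_+-\mu_-$, or be arbitrary if $s=0$. Define $\delta_n=1-\zeta_n$ for positive examples and $\delta_n=\zeta_n$ for negative ones. Then the class means of $\delta_n$ satisfy $\bar\delta_++\bar\delta_-=1-s$.*

*Proof.* The features have diameter at most $D$, so $\zeta_n\in[0,1]$. Let $\alpha,\beta$ be the means of $\zeta_n$ over the positive and negative class. Then $\alpha-\beta=\langle\mathbf e,\mu_+-\mu_-\rangle/D$, which gives (ii) and, for every $\mathbf e$, $|\alpha-\beta|\le s$. Since $|x-y|\le x+y-2xy$ on $[0,1]^2$,
$$\mathbb E_{\ne}|\zeta_+-\zeta_-|\le\alpha+\beta-2\alpha\beta=\frac{1+(\alpha-\beta)^2-(\alpha+\beta-1)^2}{2}\le\frac{1+s^2}2 .\qquad\square$$

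The next lemma is weak duality for the objective of Section 3.

**Lemma A.2.** *Suppose that $\alpha_n\in[0,1]$, $\sum_n\alpha_ny_n=0$ and $\|\frac1N\sum_n\alpha_ny_n\phi_n\|\le\tau$. Then $V(\mathbf F)\ge\frac1N\sum_n\alpha_n$.*

*Proof.* Apply $(x)_+\ge\alpha_nx$ to the $n$-th loss. The bias cancels, and the term linear in $\mathbf w$ is at least $-\tau\|\mathbf w\|$. $\square$

All samples constructed below have distinct inputs, so a hidden layer can be specified by its values on them. Suppose that each class has $N_0$ examples, and take a list of positive integers with sum $N_0$. The corresponding *cluster map* splits every class into clusters of these sizes and sends each cluster to its own integer. Under the triangular kernel, the clusters have orthonormal features. A cluster of size one is a *singleton*.

**Lemma A.3.** *(i) If two lists have equal power sums of degrees $1,\dots,r$, their cluster maps have the same $r$-profile.*

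*(ii) For each $r\ge2$ there are $M_r\ge2$ and $\theta_r\in(0,1]$ such that, for arbitrarily large $N_0$, there are two such lists with sum $N_0$, the first having at most $M_r$ entries and the second having at least $\theta_rN_0$ entries equal to 1.*

*Proof.* (i) The kernel matrix of a tuple records which positions share a cluster. Fix the labels and this partition of the positions. The number of tuples realizing them is a product over the classes. A class containing blocks of sizes $b_1,\dots,b_j$ contributes
$$\sum_{i_1,\dots,i_j\text{ distinct}}(n_{i_1})_{b_1}\cdots(n_{i_j})_{b_j},$$
where the $n_i$ are the cluster sizes and $(n)_b$ is the falling factorial. Pad the two lists with zeros to equal length, which does not change this sum. The sum is a symmetric polynomial of degree at most $r$, hence a polynomial in the first $r$ power sums.

(ii) The matrix $(j^p)_{p,j=1}^r$ is invertible over $\mathbb Q$. So there are integers $Q\ge1$ and $A_{ji}$ with
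$$\sum_{j=1}^r A_{ji}\,j^p=Q\cdot\mathbb 1\{p=i\}\qquad(1\le p,i\le r).$$
For a positive integer $X$, put $n_{ji}=jX^{r!/i}$. Then
$$\sum_{j,i}A_{ji}\,n_{ji}^p=QX^{r!}\qquad(1\le p\le r).$$
Let the first list contain $A_{ji}$ copies of $n_{ji}$ whenever $A_{ji}>0$. Let the second contain $|A_{ji}|$ copies whenever $A_{ji}<0$, together with $QX^{r!}$ ones. Their power sums agree. The first list has at most $M_r=\sum|A_{ji}|$ entries, and $QX^{r!}\le N_0\le rM_rX^{r!}$. Take $\theta_r=Q/(rM_r)$ and let $X$ grow. $\square$

**Proof of Lemma 3.1.** Fix $\mathbf w,b$ and put $z_\pm=\langle\mathbf w,\mu_\pm\rangle+b$. By Jensen's inequality, the mean loss is at least
$$\kappa_+(1-z_+)_++\kappa_-(1+z_-)_+\ \ge\ \kappa_{\min}(2-z_++z_-)_+\ \ge\ \kappa_{\min}(2-Ds\|\mathbf w\|)_+ .$$
The minimum of $\kappa_{\min}(2-Dsx)_++\tau x$ over $x\ge0$ is $\min\{2\kappa_{\min},V_0/s\}$. This is the lower bound.

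The constant prediction of the majority label has objective $2\kappa_{\min}$. With $\zeta_n$ as in Lemma A.1(ii), the outputs $2\zeta_n-1$ come from a weight of norm $2/D$ and have losses $2\delta_n$. Their objective is
$$V_0+2\kappa_+\bar\delta_++2\kappa_-\bar\delta_-\le V_0+2\kappa_{\max}(1-s).\qquad\square$$

**Proof of Theorem 3.2.** Let $\mathbf G\in\mathbb F_1$, so that $s(\mathbf F^\circ)\ge s(\mathbf G)-\varepsilon$. We show that
$$E(\mathbf F^\circ)\le2\kappa_{\max}\big(1-V_0/V(\mathbf G)+\varepsilon\big). \tag{5}$$
If $V(\mathbf G)<2\kappa_{\min}$, the lower bound of Lemma 3.1 gives $s(\mathbf G)\ge V_0/V(\mathbf G)$. The upper bound, applied to $\mathbf F^\circ$, then gives (5). If $V(\mathbf G)=2\kappa_{\min}$, then
$$E(\mathbf F^\circ)\le E(\mathbf G)=2\kappa_{\min}\big(1-V_0/V(\mathbf G)\big),$$
and (5) holds again.

Letting $V(\mathbf G)\to V^\star\ge V_0$ proves (2). For (3), use $2\kappa_{\max}=1$ and $V^\star+V_0/V^\star\ge2\sqrt{V_0}$. Finally, since $V_0<2\kappa_{\min}$, Lemma 3.1 shows that $E(\mathbf F)=0$ exactly when $s=1$, that is, when $R_1(\mathbf F)=0$. $\square$

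**Proof of Theorem 3.3.** *Part (a).* Let the positive class be a largest one. Choose $\varepsilon\in(0,1)$ with $\rho(1-\varepsilon)/(1+\varepsilon)^2>\rho'$.

For $\eta,v\in(0,\frac12]$, let $\mathbf F_{\eta,v}$ send the negative examples to 2, a fraction $\eta$ of the positive examples to $v$, and the rest to 0. Let $\mathbf F_0$ be the layer with $\eta=0$, which has zero excess. A direct computation gives
$$1-s(\mathbf F_{\eta,v})^2=\lambda(\eta,v):=\eta(1-\eta)v .$$

**Claim 1.** *For all small $v$, $E(\mathbf F_{1/2,v})\le(1+\varepsilon)\frac{V_0}{2}\lambda(\frac12,v)$.*

*Proof of Claim 1.* The two positive clusters have the same projection on $\mu_+-\mu_-$. A weight of norm $2/(Ds)$ therefore gives zero loss. Hence $E\le V_0((1-\lambda)^{-1/2}-1)$, and $\lambda\to0$ as $v\to0$. $\square$

**Claim 2.** *For fixed $v$ and all small $\eta$, $E(\mathbf F_{\eta,v})\ge(1-\varepsilon)\kappa_{\max}\lambda(\eta,v)$.*

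*Proof of Claim 2.* Put $x=\kappa_{\max}\eta$ and $A=\frac12V_0+\frac12(1-\varepsilon)xv$. In Lemma A.2, give weight 1 to the examples at $v$, weight $(A-x)/(\kappa_{\max}-x)$ to those at 0, and weight $A/\kappa_{\min}$ to those at 2. These lie in $[0,1]$ for small $\eta$, because $0<V_0/2<\kappa_{\min}$. Each class has total weight $NA$. Since $V_0^2/2=\tau^2$,
$$\|(A-x)\phi(0)+x\phi(v)-A\phi(2)\|^2=2A^2-2x(A-x)v=\tau^2-\varepsilon V_0xv+O(x^2).$$
This is at most $\tau^2$ for small $\eta$. Thus $V\ge2A=V_0+(1-\varepsilon)\kappa_{\max}\eta v$, and $\eta v\ge\lambda(\eta,v)$. $\square$

The thresholds in both claims are independent of $N$. We now fix finitely many layers without reference to $J$. Put $B=2\rho/(1-\varepsilon)$, and choose an integer $T$ with $(1+\varepsilon)^T\ge2B$. Let $v_0=\frac12$. For $j=0,\dots,T-1$, choose a rational $\eta_j$ so small that Claim 2 applies to $(\eta_j,v_j)$ and Claim 1 applies to
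$$v_{j+1}=4(1+\varepsilon)\lambda(\eta_j,v_j).$$
Then choose rationals $\eta',\eta''$ such that Claim 2 applies to $(\eta',v_T)$ and
$$B\lambda(\eta'',v_0)\le\lambda(\eta',v_T)\le2B\lambda(\eta'',v_0).$$
Take a sample whose number $N_+$ of positive examples is even and divisible by the denominators of all these fractions.

For any additive pairwise $J$,
$$J(\mathbf F_{\eta,v})=J(\mathbf F_0)+\lambda(\eta,v)\,g(v),\qquad g(v)=\frac{2N_+^2\big(\psi_{+,+}(1-v)-\psi_{+,+}(1)\big)}{v}.$$
There are three cases.

1. Some $g(v_j)\le0$. Take $\mathbf F=\mathbf F_{1/2,v_j}$ and $\mathbf G=\mathbf F_0$. Then $J(\mathbf F)\le J(\mathbf G)$ and $E(\mathbf F)>0=E(\mathbf G)$.

2. Some $j<T$ has $g(v_j)\le(1+\varepsilon)g(v_{j+1})$. Take $\mathbf F=\mathbf F_{\eta_j,v_j}$ and $\mathbf G=\mathbf F_{1/2,v_{j+1}}$. Since $\lambda(\frac12,v_{j+1})=(1+\varepsilon)\lambda(\eta_j,v_j)$, we have $J(\mathbf F)\le J(\mathbf G)$. The two claims give $E(\mathbf F)/E(\mathbf G)\ge\rho(1-\varepsilon)/(1+\varepsilon)^2>\rho'$.

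3. Otherwise, $g(v_0)\ge2Bg(v_T)>0$. Take $\mathbf F=\mathbf F_{\eta',v_T}$ and $\mathbf G=\mathbf F_{\eta'',v_0}$, so that $J(\mathbf F)\le J(\mathbf G)$. Lemma 3.1 gives $E(\mathbf G)\le2\kappa_{\max}\lambda(\eta'',v_0)$. With Claim 2, $E(\mathbf F)/E(\mathbf G)\ge(1-\varepsilon)B/2=\rho>\rho'$.

This proves (a). For an SRS loss with $p>1$, $g(v)$ is a positive multiple of $v^{p-1}$. The comparison in Case 3 then works for every $B$ once $v_T$ is small enough, so the factor is unbounded.

*Part (b).* Let the class size $N_0$ be a large multiple of $M$, and let $\mathbf G$ be the cluster map with $M$ equal clusters per class. The sum of the cluster features, signed by their labels, is a weight of norm $\sqrt{2M}$ with zero loss. Hence $V(\mathbf G)\le V_0\sqrt M\le1$. Since $s(\mathbf G)=1/\sqrt M$, Lemma 3.1 gives equality.

The 2-profile of a cluster map depends only on the number of pairs within clusters. For $\mathbf G$, this number is $P=M\binom{N_0/M}{2}$ per class. Let $n_1$ be largest with $\binom{n_1}2\le P$, and let $n_2$ be largest with $\binom{n_2}2\le P-\binom{n_1}2$. Then $n_1=N_0/\sqrt M+O(1)$ and $n_2=O(\sqrt{N_0})$, and the remainder $P-\binom{n_1}2-\binom{n_2}2$ is less than $n_2$.

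Let $\mathbf F$ have, in each class, clusters of sizes $n_1$ and $n_2$, as many clusters of size two as this remainder, and singletons otherwise. It has the same 2-profile as $\mathbf G$, and it has $N'=(1-1/\sqrt M)N_0-O(\sqrt{N_0})$ singletons per class.

Fix $0<\beta<V_0\le1/\sqrt M$. In Lemma A.2, give weight 1 to the singletons, weight $\beta N_0/n_1$ to the examples in the two clusters of size $n_1$, and weight 0 to the rest. For large $N_0$ the weights lie in $[0,1]$, and the squared norm in the lemma is at most $\beta^2/2+1/(2N_0)\le\tau^2$. Thus $V(\mathbf F)\ge\beta+N'/N_0$. Take $\beta$ close to $V_0$ and then $N_0$ large.

*Part (c).* Let $\mathbf G$ and $\mathbf F$ be the cluster maps of the first and second lists in Lemma A.3(ii), with $N_0\ge V_0^{-2}$. As in (b), $V(\mathbf G)\le V_0\sqrt{M_r}$. Weight 1 on the singletons of $\mathbf F$ and weight 0 elsewhere gives squared norm at most $1/(2N_0)\le\tau^2$ in Lemma A.2. Hence $V(\mathbf F)\ge\theta_r$. $\square$

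**Remark A.4.** Theorem 3.3 also holds for the Gaussian kernel with a sufficiently wide hidden layer, up to arbitrarily small errors in the values in (b) and (c). Place the clusters at the vertices of a large regular simplex, which preserves equality of profiles. In (a), place the positive clusters at similarity $1-v$, and place the negative cluster at one fixed large distance from both. As the large distances grow, the finitely many kernel matrices converge to those used above. Moreover, $V$ is continuous in the kernel matrix: the features may be taken to be the columns of its square root, and only weights with $\|\mathbf w\|\le1/\tau$ matter.

**Proof of Theorem 4.1.** Fix an output layer. For a pair of a positive and a negative example, put
$$\omega=\frac{\|\mathbf o_+-\mathbf o_-\|_q^q}{D^q\sum_j\|\mathbf w_j\|^q},$$
with $\omega=0$ if all weights vanish. Otherwise, $\omega$ is a fixed convex combination of the quantities $|\zeta_+-\zeta_-|^q$ for the directions $\mathbf w_j/\|\mathbf w_j\|$ with $\mathbf w_j\ne0$. Lemma A.1(i) gives $\omega\in[0,1]$ and $\mathbb E_{\ne}\omega\le(1+s^2)/2$.

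The function $\Gamma$ is nondecreasing and concave, being an infimum of nondecreasing affine functions. Since $(2-\omega)\omega\le1$,
$$L(\mathbf o_+,\mathbf o_-)+\tau\sum_j\|\mathbf w_j\|^q\ \ge\ \Gamma(2-\omega)\ \ge\ \Gamma(1)+(1-\omega)\big(\Gamma(2)-\Gamma(1)\big).$$
Averaging over pairs and using $L'\ge0$ proves the lower bound.

For the upper bound, take any $\mathbf z,\mathbf z'$, and take $\zeta_n$ from Lemma A.1(ii). The outputs $\mathbf o_n=\mathbf z'+\zeta_n(\mathbf z-\mathbf z')$ are realized with penalty $\tau D^{-q}\|\mathbf z-\mathbf z'\|_q^q$. If $s=1$, all $\delta_n$ vanish, and taking the infimum over $\mathbf z,\mathbf z'$ gives $V(\mathbf F)=\Gamma(1)$.

In general, let $(\mathbf z,\mathbf z')$ attain $\Gamma(1)$. Along these outputs, $L$ and $L'$ are functions of a pair $(\zeta,\zeta')\in[0,1]^2$. Let $\Lambda$ be a Lipschitz constant of both for the $\ell_1$ norm. The first term of (4) is at most $L(\mathbf z,\mathbf z')+\Lambda(\bar\delta_++\bar\delta_-)$, and the second is at most $2\Lambda\max(\bar\delta_+,\bar\delta_-)$. Hence $E(\mathbf F)\le3\Lambda(1-s)$. The last assertion follows because $1-s(\mathbf F^\circ)\le1-s(\mathbf G)^2$ for every $\mathbf G\in\mathbb F_1$. $\square$

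**Proof of Theorem 4.2.** Let $\mu=\frac1K\sum_i\mu_i$, so that $\sum_i\|\mu_i-\mu\|^2=(K-1)s^2D^2/2$. Let $\nu$ be the margin $f_y-f_j$ averaged over $j\ne y$, over each class, and over the classes. The biases cancel, and the Cauchy–Schwarz inequality gives
$$\nu=\frac1{K-1}\sum_i\langle\mathbf w_i,\mu_i-\mu\rangle,\qquad|\nu|\le\frac{sD\|\mathbf W\|}{\sqrt{2(K-1)}}. \tag{6}$$
The *mean classifier* has $\mathbf w_j=(\mu_j-\mu)/(c-a)$ and $b_j=0$. It satisfies $\|\mathbf W\|=s\sqrt{2(K-1)}/D$ and $\nu=s^2$. Each of its margins is at most 1, because $\langle\mu_j,\phi_n\rangle\in[a,c]$.

*Part (a).* The mean loss is at least $(1-\nu)_+$, so (6) gives $V\ge\min\{1,V_0/s\}$. The zero classifier gives $V\le1$. The mean classifier gives $V\le1-s^2+V_0s$, and therefore $E\le(2-V_0)(1-s)$.

Let $\mathbf G\in\mathbb F_1$. If $V(\mathbf G)=1$, then $E(\mathbf F^\circ)\le E(\mathbf G)$. Otherwise, $E(\mathbf G)\ge V_0(1-s(\mathbf G))\ge V_0(1-s(\mathbf F^\circ))$. In both cases, $E(\mathbf F^\circ)\le(2/V_0-1)E(\mathbf G)$.

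For the lower bound, use the lists of Lemma A.3(ii) in each of the $K$ classes. Suppose that $\mathbf G$ has $M\le M_r$ clusters per class. Let $\mathbf w_j$ be the sum of the cluster features of class $j$, minus the average of these sums over $j$. All margins equal 1 and $\|\mathbf W\|^2=M(K-1)$, so $V(\mathbf G)\le V_0\sqrt{M_r}$.

The $N'\ge\theta_rN_0$ singletons per class of $\mathbf F$ form a subsample of separation $1/\sqrt{N'}$. Applying (6) to this subsample shows that every output layer has objective at least
$$\theta_r\Big(1-\frac{\|\mathbf W\|}{\sqrt{N'(K-1)}}\Big)_++\tau\|\mathbf W\| .$$
This is at least $\theta_r$ for large $N_0$.

*Part (b).* The loss of an example is $\log(1+\sum_{j\ne y}e^{-(f_y-f_j)})$. Two applications of Jensen's inequality show that the mean loss is at least $\log(1+(K-1)e^{-\nu})$. By (6), the inequality $(2-s^2)s^2\le1$ and the concavity of $\Gamma_K$,
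$$V\ge\Gamma_K(2-s^2)\ge V_0+(1-s^2)\big(\Gamma_K(2)-\Gamma_K(1)\big).$$
The convex function minimized in $\Gamma_K(\lambda)$ has negative derivative at 0, so its minimizer is positive. In particular, $\Gamma_K(2)>\Gamma_K(1)$.

Now multiply the mean classifier by $\nu_1$. Its penalty is at most $2\tau(K-1)\nu_1^2/D^2$. Its margins are $\nu_1(1-\epsilon_{nj})$, where the $\epsilon_{nj}\ge0$ have mean $1-s^2$. The loss of example $n$ is at most $\log(1+(K-1)e^{-\nu_1})+\nu_1\sum_{j\ne y_n}\epsilon_{nj}$. Thus $E\le(K-1)\nu_1(1-s^2)$. Comparing the two bounds proves the result. $\square$

**Proof of Theorem 5.1.** *Part (a).* Define
$$h(\zeta)=\frac12+\frac{e^{-\xi(1-\zeta)^2}-e^{-\xi\zeta^2}}{2(1-e^{-\xi})},\qquad\pi(t)=\frac{e^{\xi t}-1}{e^\xi-1}.$$
Both functions map $[0,1]$ into itself. Also, $h(1-\zeta)=1-h(\zeta)$, $h(0)=0$ and $h'(0)=1/\gamma<1$. Choose $\delta_0\in(0,1]$, depending only on $\xi$, such that $h(\delta)\le\delta$ on $[0,\delta_0]$.

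**Claim 3.** *The network returned by Algorithm 1 has objective at most*
$$\min\{2\kappa_{\min},\ V_0+2\kappa_{\max}(1-s(\mathbf F_1))/\delta_0\}.$$

*Proof of Claim 3.* Every iterate $h^j$ satisfies $h^j(\delta)\le\delta/\delta_0$ on $[0,1]$. Indeed, $h^j(\delta)\le\delta$ for $\delta\le\delta_0$, and $h^j(\delta)\le1$ otherwise.

The weights in Steps 2 and 3 have norms $\sqrt\xi/D$ and $\sqrt\xi/\Delta$, so they are admissible. Layer $i$, for $2\le i\le l-1$, sends example $n$ to $\sqrt\xi\,h^{i-2}(\zeta_n)\mathbf e_1$, with $\zeta_n$ as in Lemma A.1(ii). The output layer
$$\mathbf z\mapsto2\big(k_G(\mathbf z,\sqrt\xi\,\mathbf e_1)-k_G(\mathbf z,\mathbf 0)\big)/\Delta^2$$
has weight norm $2/\Delta$ and outputs $2h^{l-2}(\zeta_n)-1$. By the symmetry of $h$, its losses are $2h^{l-2}(\delta_n)\le2\delta_n/\delta_0$. Step 4 does at least as well as this layer and as the constant prediction. $\square$

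**Claim 4.** *Every admissible network with input layer $\mathbf G$ has objective at least*
$$\min\{2\kappa_{\min},\ V_0+\tfrac14V_0\gamma^{-(l-2)}(1-s(\mathbf G))\}.$$

*Proof of Claim 4.* Write $s=s(\mathbf G)$. For a pair of a positive and a negative example, write their squared distance after layer $i$ as $\xi(1-t_i)$, where $t_i\in[0,1]$. Applying Lemma A.1(i) to each weight of layer 2 gives
$$\mathbb E_{\ne}t_2\ge(1-s^2)/2 .$$
The Gaussian features of the pair after layer $i$ have squared distance exactly $\Delta^2(1-\pi(t_i))$. By the norm bound, $t_{i+1}\ge\pi(t_i)\ge t_i/\gamma$ for $2\le i\le l-2$.

Let $\sigma\Delta$ be the distance between the class means of the features entering the output layer. By Jensen's inequality,
$$1-\sigma^2\ge\mathbb E_{\ne}\pi(t_{l-1})\ge\tfrac12\gamma^{-(l-2)}(1-s^2).$$
The lower-bound argument of Lemma 3.1 shows that the objective is at least $\min\{2\kappa_{\min},V_0/\sigma\}$. The claim follows from $1/\sigma-1\ge(1-\sigma^2)/2$ and $1-s^2\ge1-s$. $\square$

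Since $s(\mathbf F_1)\ge s(\mathbf G)$ for all $\mathbf G\in\mathbb F_1$, the two claims prove (a) with $C=4/\delta_0$.

*Part (b).* Let $\mathbf G$ and $\mathbf F$ be the cluster maps of Lemma A.3(ii).

**Claim 5.** *Some network built on $\mathbf G$ has excess at most $C_1V_0\gamma^{-(l-2)}$, where $C_1$ depends only on $r$ and $\xi$.*

*Proof of Claim 5.* Suppose that $\mathbf G$ has $M\le M_r$ clusters per class. In layer 2, use one weight of norm $\sqrt{\xi/2}$ along the signed sum of the cluster features. Each class collapses to a point, and the two points have squared distance $\xi/M$. Thus $t_2=1-1/M\le\bar t:=1-1/M_r$.

In each later hidden layer, use one weight of full norm along the difference of the two features. This gives $t_{i+1}=\pi(t_i)$. Put $t_l=\pi(t_{l-1})$. An output layer with zero loss then attains the objective $V_0/\sqrt{1-t_l}$.

The function $\pi$ is strictly convex with $\pi(0)=0$ and $\pi(1)=1$. Hence $\pi(t)\le\vartheta t$ on $[0,\bar t]$, where $\vartheta=\pi(\bar t)/\bar t<1$. It follows that $t_i\le\bar t$ for all $i$ and that $\sum_it_i\le1/(1-\vartheta)$. Also, $\pi(t)\le te^{\xi t}/\gamma$. Multiplying these last inequalities along the sequence gives
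$$t_l\le\gamma^{-(l-2)}e^{\xi/(1-\vartheta)}.$$
The excess is at most $V_0t_l/(1-t_l)\le V_0M_rt_l$. $\square$

**Claim 6.** *For large $N_0$, every network built on $\mathbf F$ has excess at least $\theta_r/2$.*

*Proof of Claim 6.* We may assume that the objective is at most 1, so that $\|\mathbf w_l\|\le1/\tau$. The Gaussian feature map is $\sqrt2$-Lipschitz. The network output is therefore a $C_2$-Lipschitz function of the output of layer 2, where $C_2$ depends only on $\xi$, $l$ and $\tau$.

Match the $N'\ge\theta_rN_0$ positive singletons with the negative ones. The feature differences of the matched pairs are orthogonal and have norm $\sqrt2$. By Bessel's inequality, the squared distances of these pairs after layer 2 sum to at most $2\sum_j\|\mathbf w_2^j\|^2\le\xi$. The absolute differences of their network outputs thus sum to at most $C_2\sqrt{\xi N_0}$.

The two losses of a matched pair sum to at least 2 minus this absolute difference. The objective is therefore at least
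$$\theta_r-\frac{C_2}{2}\sqrt{\xi/N_0}.$$
Since $V_0\le\theta_r/3$, the claim holds for large $N_0$. $\square$

For balanced classes, $\rho=1/V_0$. Claims 5 and 6 prove (b) with $C'=\theta_r/(2C_1)$. $\square$
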